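# Breaking the Cubic Barrier for Swap Multicalibration and Swap Omniprediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn a swap multicalibrated predictor, or equivalently a swap omnipredictor for convex Lipschitz losses, against linear functions on $\mathbb R^d$. The best known bounds scale as $\varepsilon^{-3}$, an exponent recently shown to be optimal for general hypothesis classes. We show that for linear functions it is not optimal in any dimension.

For Gaussian and other log-concave contexts, with no assumption on the labels, we determine the sample complexity: it is $\tilde\Theta(d\,\varepsilon^{-5/2})$. For arbitrary bounded contexts, we give a polynomial-time algorithm with exponent $3-\Omega(1/(\sqrt d\log d))$, and we prove that no algorithm beats $3-O(d^{-1/3})$. Both algorithms cancel rounding errors by exchanging probability mass between level sets. For log-concave contexts, this reduces the number of prediction values from $1/\varepsilon$ to $\tilde O(1/\sqrt\varepsilon)$, independently of the dimension.

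## 1 Introduction

A predictor is *multicalibrated* (Hébert-Johnson et al., 2018) if, on its level sets, no hypothesis from a given class correlates with the residual. It is an *omnipredictor* (Gopalan et al., 2022) if its output can be post-processed to compete with that class under many losses at once. Gopalan et al. (2023) introduced the *swap* versions of both notions, in which the hypothesis and the loss may change from one level set to the next, and proved them equivalent. Garg et al. (2024) extended them to the online setting.

Luo, Senapati and Sharan (2025) studied the cost of these guarantees for linear functions. They obtained $\tilde O(d\varepsilon^{-3})$ samples for swap omniprediction and $\tilde O(d\varepsilon^{-5})$ for $\ell_1$-swap multicalibration. Later work brought the second exponent down to $3$ and extended it to general classes (Hu et al., 2025; Collina et al., 2026b). In that generality the exponent $3$ is optimal (Collina et al., 2026b; Okoroafor, 2026).

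The cubic rate has a simple source. A predictor with $N$ values pays $1/N$ for rounding and $\sqrt{N/n}$ for estimating $N$ level sets from $n$ samples. The known cubic lower bounds make the rounding error unavoidable by using tests that can resolve about $1/\varepsilon$ ordered thresholds. They leave open what happens for linear functions in a given dimension.

In this paper, we show that against linear functions most of the rounding error can be cancelled. This settles the sample complexity for log-concave contexts and breaks the cubic barrier for all bounded contexts.

### 1.1 Contributions and Overview of Results

Both algorithms start from a real-valued *anchor* predictor and a partition of its range into $\tilde O(N)$ cells (Section 2). They then replace the anchor by a predictor with one value per cell.

- In Section 3, we show that $\tilde O(d\varepsilon^{-5/2})$ samples suffice for log-concave contexts. The argument has three steps.
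  1. We allow each cell to send part of its mass, cut out by a halfspace, to the value of another cell.
  2. By duality, rounding error survives only if there are halfspaces that nearly sort the contexts by their anchor values.
  3. Under a log-concave measure, nearly nested halfspaces enclose only thin wedges. Hence the surviving error is $\tilde O(1/N^2)$ instead of $1/N$.

  This algorithm runs in time $n^{O(d)}$.
- In Section 4, we remove the distributional assumption and give an algorithm that runs in time $\mathrm{poly}(n,d)$. Its analysis bounds the length of sequences in $\mathbb R^d$ that halfspaces can sort with a given margin. We prove this bound by applying Hilbert's inequality to third moments.
- In Section 5, we show that the log-concave bound is optimal in both $d$ and $\varepsilon$ up to logarithms. We also show that without a distributional assumption the exponent tends to $3$ as $d$ grows.

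**Table 1.** Sample complexity of swap multicalibration and swap omniprediction against linear functions, omitting logarithms. Only the bold entries track multiplicative factors of $d$.

| Contexts | Previous upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Log-concave | $\varepsilon^{-3}$ | $\boldsymbol{d\,\varepsilon^{-5/2}}$ (Theorem 1) | $\boldsymbol{d\,\varepsilon^{-5/2}}$ (Theorem 3a) |
| Arbitrary, bounded | $\varepsilon^{-3}$ | $\varepsilon^{-3+c/(\sqrt d\log d)}$ (Theorem 2) | $\varepsilon^{-3+C/d^{1/3}}$ (Theorem 3b) |

### 1.2 Preliminaries

The data are i.i.d. copies of $(x,y)\in\mathbb R^d\times\{0,1\}$, with $d\ge2$. As in Luo et al. (2025), the first coordinate of $x$ equals $1/2$. The law of $y$ given $x$ is always arbitrary. We consider two regimes for $x$.

- **(B)** $\|x\|\le1$ almost surely.
- **(LC)** The law of $x$ is log-concave and $\mathbb E[xx^\top]\preceq I$.

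Regime (LC) includes $x=(1/2,g)$ with $g$ standard Gaussian, and every log-concave law that satisfies (B).

**Swap multicalibration.** A predictor maps $x$ to a random value $p$ in a finite subset of $[0,1]$, using fresh randomness. Its error is
$$\mathsf{DSMCal}(p)=\sum_v\|B_v\|,\qquad B_v=\mathbb E\big[(y-v)\,x\,\mathbb I[p=v]\big].$$
This is the $\ell_1$-swap multicalibration error against $\{\langle\theta,\cdot\rangle:\|\theta\|\le1\}$. Under (B), it is within a factor $2$ of the error against all linear functions bounded by $1$ on the context set.

**Swap omniprediction.** Actions lie in $[0,1]$ under (B) and in $\mathbb R$ under (LC). For each value $v$, let $\ell_v(a,y)$ be convex and $1$-Lipschitz in the action $a$. Suppose that $k_v\in[0,1]$ minimizes its expectation under $y\sim\mathsf{Ber}(v)$ over all actions. The error $\mathsf{DSOmni}(p)$ is the supremum of
$$\mathbb E\Big[\ell_p(k_p,y)-\ell_p\big(\tfrac{1+\langle\theta_p,x\rangle}2,y\big)\Big]$$
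over all such $(\ell_v,k_v)$ and all $\|\theta_v\|\le1$. The equivalence of Gopalan et al. (2023) takes the following form, so it suffices to study $\mathsf{DSMCal}$.

**Proposition 1.** $\frac12\mathsf{DSMCal}(p)\le\mathsf{DSOmni}(p)\le3\,\mathsf{DSMCal}(p)$.

*Proof.* Fix $v$ and write $f=(1+\langle\theta,x\rangle)/2$. By optimality of $k_v$, there are subgradients $s_y\in[-1,1]$ of $\ell_v(\cdot,y)$ at $k_v$ with $(vs_1+(1-v)s_0)(k_v-a)\le0$ for all actions $a$. Hence
$$\ell_v(k_v,y)-\ell_v(f,y)\le(s_1-s_0)(y-v)\,\langle(2k_v-1)e_1-\theta/2,\,x\rangle,$$
which gives the upper bound. For the lower bound, take $\ell_v(a,y)=(1-\eta)(a-\frac12)(v-y)+\eta|a-\frac12|$, for which $k_v=\frac12$, and let $\eta\to0$. ∎

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines. We write $a^\pm=\max(\pm a,0)$, and $\mathbb E_t$ for expectation given the first $t-1$ rounds. The notation $\tilde O$ hides factors polylogarithmic in its argument and in $d$.

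### 1.3 Comparison with Related Work

**Sample complexity.** Collina et al. (2026b) prove an $\tilde\Omega(\varepsilon^{-3})$ lower bound with $\mathrm{polylog}(1/\varepsilon)$ binary groups. They note that a constant number of *binary* groups needs only $O(\varepsilon^{-2})$ samples, an argument that does not apply to real-valued features. Okoroafor (2026) proves that swap multicalibration costs $\tilde\Theta(d\varepsilon^{-3})$ in the worst case over classes of VC dimension $d$.

The exponent $5/2$ appears in a lower bound of Gibbs and Tibshirani (2025) for deterministic predictors and a single linear test. Their upper bound is cubic. Our lower bounds allow randomized predictors and follow the hidden-sign template of Collina et al. (2026b) and Okoroafor (2026).

**Cancelling errors.** In online calibration, later predictions can cover up earlier errors (Qiao and Valiant, 2021). Dagan et al. (2025) used this to beat $T^{2/3}$, and Collina et al. (2026a) showed that polylogarithmically many groups prevent such a gain. We take the general idea of cancellation from this line of work. Our cancellation occurs within one distribution and does not use the sign-preservation game.

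**The greater-than matrix.** Halfspaces can realize $m$ ordered thresholds only with margin $O(1/\log m)$ (Forster et al., 2003), a classical consequence of Hilbert's inequality. The best bounds we know on the approximate rank of the corresponding matrix are $\Omega(\log^2m)$ and $O(\log^3m)$ (Alon et al., 2013; Kashin et al., 2018). Lemma 7 differs from these lower bounds in assuming a margin only on the diagonal. Theorem 3b starts from the $O(\log^3m)$ construction, variants of which are used by Gopalan et al. (2024) and Collina et al. (2026b).

## 2 The Anchor and Its Cells

Throughout, $N\ge4$ divides $n$, and $\Gamma=\{0,\frac1n,\dots,1\}$. Each algorithm uses three independent batches of $n$ samples. The first batch produces a finely valued predictor that is unbiased on every interval of its values.

**Lemma 1.** Let $\mathcal H$ be a finite class of functions into $[-1,1]$, and let $\Lambda=\log(n|\mathcal H|/\delta)$. From $n$ samples, in time $\mathrm{poly}(n,|\mathcal H|)$, one can learn a randomized predictor $q\in\Gamma$ such that, with probability $1-\delta$, for all intervals $I$ and all $\phi\in\mathcal H$,
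$$\big|\mathbb E[(y-q)\phi(x)\mathbb I[q\in I]]\big|\le C\Big(\sqrt{\mathbb E[\phi(x)^2\mathbb I[q\in I]]\,\Lambda/n}+\Lambda/n\Big).$$

The proof (Appendix A.1) uses standard tools: the hedging step of online calibration (Foster and Vohra, 1998; Gupta et al., 2022) and second-order multiplicative weights (Cesa-Bianchi et al., 2007). Noarov et al. (2023) prove online guarantees of this kind.

The second batch partitions $\Gamma$ into consecutive intervals $I_1<\dots<I_M$, called *cells*. We write
$$p_j=\min I_j,\qquad w_j=\max I_j-p_j,\qquad \mathbb I_j=\mathbb I[q\in I_j],\qquad \pi_j=\mathbb E[\mathbb I_j],$$
$$t_j=\min\{\mathbb P(q<p_j),\ \mathbb P(q>\max I_j)\}.$$

**Lemma 2.** Suppose $n\ge N^2\log(n/\delta)$. From $n$ draws of $q$ one can efficiently form $M\le CN\log N$ cells such that every multiple of $1/N$ is a singleton cell, and hence $w_j\le1/N$. With probability $1-\delta$,
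$$w_j>0\quad\Longrightarrow\quad\pi_j\le\frac CN\max\Big\{t_j,\frac1N\Big\}.\tag{1}$$

The proof is in Appendix A.2. Predicting $p_j$ on cell $j$ would cost up to $1/N$. The next two sections do better with the same values $p_1,\dots,p_M$.

## 3 Achieving $\tilde O(d\varepsilon^{-5/2})$ for Log-Concave Contexts

### 3.1 From swap multicalibration to sorting by halfspaces

Let $\Theta$ be a symmetric $n^{-2}$-net of the unit ball that contains $e_1$ and has size $n^{O(d)}$. Let $R=C\log n$ with $C$ large, and let $f_\theta(x)$ be $\langle\theta,x\rangle/R$ clipped to $[-1,1]$. Let $\mathcal G=\{\mathbb I[\langle\theta,x\rangle>0]:\theta\in\Theta\}$. This class contains the constant $1$.

A *rerouting rule* $\lambda$ assigns to each cell $j$ a distribution $\lambda_j$ on $[M]\times\mathcal G$. When $q\in I_j$, its predictor draws $(i,g)\sim\lambda_j$. It outputs $p_i$ if $g(x)=1$ and $p_j$ otherwise.

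> **Algorithm 1.**
> 1. Learn $q$ by Lemma 1 with $\mathcal H=\{f_\theta g:\theta\in\Theta,\ g\in\mathcal G\}$.
> 2. Form the cells by Lemma 2.
> 3. Let $\hat{\mathbb E}$ be the average over $n$ fresh draws of $(x,q)$. By linear programming, find and output the rerouting rule that minimizes
> $$\sum_i\max_{\theta\in\Theta}\hat{\mathbb E}\big[(q-p_i)f_\theta(x)\,\mathbb P_\lambda(p=p_i\mid x,q)\big].$$

The dual of step 3 assigns to each value $p_i$ a test $h_i=\langle\theta_i,x\rangle$ with $\|\theta_i\|\le1$. For such tests, define
$$A_j=w_j\,\mathbb E[|h_j|\mathbb I_j],\qquad V_j=\max_{i\ne j}\mathbb E\big[((q-p_i)h_i)^-\,\mathbb I_j\big].$$
Here $A_j$ bounds the rounding error that the tests detect on cell $j$. The *violation* $V_j$ measures how far some $h_i$ is from having the sign of $q-p_i$ on that cell.

**Lemma 3.** Assume (LC), and let $\Lambda=d\log n+\log(1/\delta)$. With probability $1-2\delta$, the output of Algorithm 1 satisfies
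$$\mathsf{DSMCal}(p)\le2\sup_{\theta_1,\dots,\theta_M}\sum_j(A_j-V_j)+C\log n\Big(\sqrt{M\Lambda/n}+M\Lambda/n\Big).$$

The proof is deferred to Appendix B.1. Against given tests, it reroutes exactly the part of each cell on which the most violated test has the wrong sign.

### 3.2 Bound on the surviving rounding error

The geometric input says that if two halfspaces rarely disagree, then one defining function can be large only where the other is large too.

**Lemma 4.** Let $x$ be log-concave, and let $h,g$ be linear functions of $x$ with $\mathbb Eh^2=\mathbb Eg^2=1$. Suppose that $0<t\le\min\{\mathbb P(h>0),\mathbb P(h<0)\}$ and $\mathbb P(hg<0)\le\omega$. Let $\eta\in(0,1/3)$ and $\ell=\log(1/\eta)$. Then for every event $E$,
$$\mathbb E[h^+\mathbb I_E]\le\frac{C\ell}t\Big((\omega+\eta)\,\mathbb P(E)+\mathbb E[g^+\mathbb I_E]\Big)+C\sqrt{\ell\eta}.$$

We apply this to the test of a cell and the test of a nearby cell. Their disagreement is controlled by the violations and by the mass between the two cells. Summing these masses over cells gives the main estimate.

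**Lemma 5.** Assume (LC), and let the cells satisfy the conclusions of Lemma 2. Then for all tests,
$$\sum_j(A_j-V_j)\le\frac{C\log^{10}N}{N^2}.$$

The proofs are in Appendices B.2 and B.3. Neither bound depends on $d$.

**Theorem 1.** Under (LC), Algorithm 1 uses $\tilde O\big((d+\log\frac1\delta)\,\varepsilon^{-5/2}\big)$ samples and, with probability $1-\delta$, outputs a predictor whose swap multicalibration and swap omniprediction errors are at most $\varepsilon$. The predictor takes at most $\varepsilon^{-1/2}\,\mathrm{polylog}(1/\varepsilon)$ values.

*Proof.* By Lemmas 2, 3 and 5, the error is $O(N^{-2}\log^{10}N)+\tilde O(\sqrt{N\Lambda/n}+N\Lambda/n)$, where the last term hides logarithms of $n$. Take $N=\lceil C\varepsilon^{-1/2}\log^5(2/\varepsilon)\rceil$ and $n=\tilde\Theta\big(N(d+\log\frac1\delta)/\varepsilon^2\big)$, and apply Proposition 1. ∎

## 4 Beating $\varepsilon^{-3}$ Efficiently for Arbitrary Contexts

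This section assumes only (B). The anchor is now trained against linear functions alone, so it may be biased on halfspaces. We compensate by hedging against the label.

### 4.1 From swap multicalibration to a one-round game

Fix $\gamma\in(0,1/2]$ and tests $h_i(x)=\langle\theta_i,x\rangle$ with $\|\theta_i\|\le1$. For a context $x$ and an anchor value $q\in I_j$, define
$$\mathsf{val}_\theta(x,q)=\min_{P\in\Delta_M}\ \max_{y\in\{0,1\}}\Big[\sum_iP_i(y-p_i)h_i(x)-(1-\gamma)(y-q)h_j(x)\Big].\tag{2}$$
Let $P^\theta(x,q)$ be a minimizer, which a linear program finds. The subtracted term has mean close to zero by Lemma 1.

> **Algorithm 2.**
> 1. Learn $q$ by Lemma 1, with $\mathcal H$ the $d$ coordinate functions. Form the cells by Lemma 2.
> 2. Set $\theta^1=0$. For $t=1,\dots,n$, draw a fresh $(x_t,y_t,q_t)$. For each $i$, set $b_{t,i}=P_i^{\theta^t}(x_t,q_t)(y_t-p_i)x_t$, and let $\theta_i^{t+1}$ be the projection of $\theta^t_i+\sqrt{M/n}\,b_{t,i}$ onto the unit ball.
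> 3. Output the predictor that draws $q$, a uniform $t\in[n]$ and $i\sim P^{\theta^t}(x,q)$, and predicts $p_i$.

**Lemma 6.** Let $\Lambda=\log(nd/\delta)$. With probability $1-2\delta$, the output of Algorithm 2 satisfies
$$\mathsf{DSMCal}(p)\le\sup_\theta\mathbb E[\mathsf{val}_\theta(x,q)]+C\Big(\sqrt{M\Lambda/n}+\sqrt d\,M\Lambda/n\Big).$$

The proof, an online-to-batch conversion, is in Appendix C.1.

### 4.2 Bound on the value of the game

If the value of (2) is large somewhere in many cells, the corresponding contexts form a sequence that the tests nearly sort. Such sequences are short.

**Lemma 7.** There is $c_0>0$ such that the following holds. Let $x_1,\dots,x_m$ and $\theta_1,\dots,\theta_m$ lie in the unit ball of $\mathbb R^d$. Suppose that
$$|\langle\theta_j,x_j\rangle|\ge\gamma\ \text{ for all }j,\qquad\mathrm{sgn}(j-i)\langle\theta_i,x_j\rangle\ge-c_0\gamma/\sqrt d\ \text{ for all }i\ne j.$$
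Then $m\le(2/\gamma)^{C\sqrt d\log d}$.

The proof is in Appendix C.2. An entropy argument finds a block of indices whose sub-blocks all have roughly the same second moments. Hilbert's inequality then forces the points and the tests in that block to lie near orthogonal subspaces. A change of basis shrinks both, and the diagonal margin limits how often this can happen.

**Lemma 8.** Let the cells satisfy the conclusions of Lemma 2. There is $\kappa\in[c/(\sqrt d\log d),1]$ such that, with $\gamma=\min\{\frac12,2N^{-\kappa}\}$, every $\theta$ satisfies $\mathbb E[\mathsf{val}_\theta]\le CN^{-1-\kappa}$.

The proof is in Appendix C.3.

**Theorem 2.** Under (B), Algorithm 2 runs in polynomial time and uses
$$\tilde O\Big(\big(\varepsilon^{-3+c/(\sqrt d\log d)}+\sqrt d\,\varepsilon^{-2}\big)\log\tfrac1\delta\Big)$$
samples. With probability $1-\delta$, its swap multicalibration and swap omniprediction errors are at most $\varepsilon$.

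*Proof.* Combine Lemmas 2, 6 and 8 with Proposition 1, taking $N=\lceil(C/\varepsilon)^{1/(1+\kappa)}\rceil$ and $n=\tilde\Theta\big((N/\varepsilon^2+\sqrt dN/\varepsilon)\log\frac1\delta\big)$. ∎

**Remark.** Any $k$ groups, binary or real-valued, can serve as coordinates after scaling by $1/(2\sqrt k)$. By Theorem 2, an $\tilde\Omega(\varepsilon^{-3})$ lower bound therefore requires at least $\log^{2-o(1)}(1/\varepsilon)$ groups. This bears on the polylogarithmic regime left open by Collina et al. (2026b).

## 5 Lower Bounds

**Theorem 3.** Consider any learner that achieves $\mathsf{DSMCal}\le\varepsilon$ with probability $2/3$ on all distributions of a given regime.

(a) Under (LC), for $d\ge3$ and $\varepsilon\le c$, it needs $\Omega(d\,\varepsilon^{-5/2})$ samples. For $d=3$, the hard distributions also satisfy (B).

(b) Under (B), for $d\ge C$ and all sufficiently small $\varepsilon$, it needs at least $c_d\,\varepsilon^{-3+C/d^{1/3}}$ samples, where $c_d>0$ depends only on $d$.

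The same bounds hold for swap omniprediction.

The proof is in Appendix D. In both parts, one family of tests forces the predictor to separate many subpopulations. A second family then forces it to learn hidden signs in each of them.

The swap error is at most $d$ times the ordinary multicalibration error against the coordinate functions. Hence, for fixed $d$, all exponents in Table 1 also apply to ordinary multicalibration.

## 6 Conclusion and Future Directions

We determined the sample complexity of swap multicalibration and swap omniprediction against linear functions for log-concave contexts. We also showed that the exponent $3$ is never optimal in a fixed dimension. Three questions remain open.

1. Algorithm 1 is polynomial only for fixed $d$. We do not know whether its rate can be reached in time $\mathrm{poly}(d/\varepsilon)$.
2. The distribution-free saving in the exponent lies between $c/(\sqrt d\log d)$ and $C/d^{1/3}$. By the construction in Appendix D.2, a polynomial improvement of the former would improve the $\log^2m$ lower bound on the approximate rank of the greater-than matrix.
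3. Our upper bounds concern randomized predictors and the $\ell_1$ error. They do not cover deterministic predictors or the $\ell_2$ error.

## References

- Alon, N., Lee, T., Shraibman, A., and Vempala, S. (2013). The approximate rank of a matrix and its algorithmic applications. *STOC*.
- Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*.
- Bobkov, S. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Collina, N., Lu, J., Noarov, G., and Roth, A. (2026a). Optimal lower bounds for online multicalibration. arXiv:2601.05245.
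- Collina, N., Lu, J., Noarov, G., and Roth, A. (2026b). The sample complexity of multicalibration. arXiv:2604.21923.
- Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N., Kleinberg, R., and Okoroafor, P. (2025). Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*.
- Forster, J., Schmitt, N., Simon, H. U., and Suttorp, T. (2003). Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*.
- Foster, D. and Vohra, R. (1998). Asymptotic calibration. *Biometrika*.
- Garg, S., Jung, C., Reingold, O., and Roth, A. (2024). Oracle efficient online multicalibration and omniprediction. *SODA*.
- Gibbs, I. and Tibshirani, R. J. (2025). Sample-efficient omniprediction for proper losses. arXiv:2510.12769.
- Gopalan, P., Kalai, A., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. *ITCS*.
- Gopalan, P., Kim, M., and Reingold, O. (2023). Swap agnostic learning, or characterizing omniprediction via multicalibration. *NeurIPS*.
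- Gopalan, P., Okoroafor, P., Raghavendra, P., Shetty, A., and Singhal, M. (2024). Omnipredictors for regression and the approximate rank of convex functions. *COLT*.
- Gupta, V., Jung, C., Noarov, G., Pai, M., and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. *ITCS*.
- Hébert-Johnson, U., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Hu, L., Luo, H., Senapati, S., and Sharan, V. (2025). Efficient swap multicalibration of elicitable properties. arXiv:2511.04907.
- Kashin, B., Malykhin, Yu., and Ryutin, K. (2018). Kolmogorov width and approximate rank. *Proc. Steklov Inst. Math.*
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- Luo, H., Senapati, S., and Sharan, V. (2025). Improved bounds for swap multicalibration and swap omniprediction. arXiv:2505.20885.
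- Noarov, G., Ramalingam, R., Roth, A., and Xie, S. (2023). High-dimensional prediction for sequential decision making. arXiv:2310.17651.
- Okoroafor, P. (2026). The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Powers, R. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.*
- Qiao, M. and Valiant, G. (2021). Stronger calibration lower bounds via sidestepping. *STOC*.

## A Deferred Proofs in Section 2

### A.1 Proof of Lemma 1

An *expert* is a triple $(I,\phi,\eta)$, where $I$ is an interval of $\Gamma$, $\phi\in\pm\mathcal H$, and $\eta=2^{-k}$ with $1\le k\le\lceil\log_2n\rceil$. Let $K$ be the number of experts. Each starts with weight $W_1=1$, and $\Phi_t$ denotes the total weight in round $t$.

Given $x$, put $\psi(z)=\sum W_t\,\eta\,\phi(x)\mathbb I[z\in I]$, summed over experts. Define a distribution $Q_t(x)$ on $\Gamma$ as follows.

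- If $\psi(0)\le0$, predict $0$.
- Otherwise, if $\psi(1)\ge0$, predict $1$.
- Otherwise, take $z$ with $\psi(z)>0\ge\psi(z+\frac1n)$, and mix these two points so that $\mathbb E\psi(q)=0$.

In every case, $\mathbb E_{q\sim Q_t(x)}[(y-q)\psi(q)]\le\Phi_t/n$ for both labels. After seeing $(x_t,y_t)$, update each weight by $W_{t+1}=W_t(1+\eta r_t)$, where
$$r_t=\mathbb E_{q\sim Q_t(x_t)}\big[(y_t-q)\phi(x_t)\mathbb I[q\in I]\big].$$
Then $\Phi_{t+1}\le(1+\frac1n)\Phi_t$, so every expert has $W_{n+1}\le eK$.

For $|s|\le\frac12$ we have $(1+s)^{-1}\le1-s+2s^2$. Therefore
$$W_{n+1}^{-1}\exp\Big(\sum_t\big(\eta\,\mathbb E_tr_t-2\eta^2\,\mathbb E_tr_t^2\big)\Big)$$
has expectation at most $1$. By Markov's inequality and a union bound, with probability $1-\delta$ the sum in the exponent is at most $\log(eK^2/\delta)\le C\Lambda$ for all experts.

The anchor draws $t$ uniformly and then $q\sim Q_t(x)$. Its bias on $(I,\phi)$ equals $\frac1n\sum_t\mathbb E_tr_t$. By Jensen's inequality, $\frac1n\sum_t\mathbb E_tr_t^2\le s^2:=\mathbb E[\phi^2\mathbb I[q\in I]]$. The bias is thus at most $2\eta s^2+C\Lambda/(\eta n)$. Choosing the best available $\eta$ completes the proof. ∎

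### A.2 Proof of Lemma 2

Let $\alpha_0=0$ and $\alpha_{k+1}=\alpha_k+\frac1N\max\{\alpha_k,\frac1N\}$. At most $CN\log N$ of these numbers lie in $(0,1]$. For each of them, mark the least $z\in\Gamma$ with $\hat{\mathbb P}(q\le z)\ge\alpha_k$ and the greatest $z$ with $\hat{\mathbb P}(q\ge z)\ge\alpha_k$. Also mark the multiples of $1/N$. The cells are the marked points and the maximal runs of unmarked points.

For a run $I_j$, no $\alpha_k$ lies in $\big(\hat{\mathbb P}(q<p_j),\hat{\mathbb P}(q\le\max I_j)\big]$, and the same holds from the other side. So the empirical quantities satisfy $\hat\pi_j\le\frac1N\max\{\hat t_j,\frac1N\}$.

By Chernoff's bound, with probability $1-\delta$ every interval of $\Gamma$ satisfies $\mathbb P\le2\hat{\mathbb P}+C/N^2$ and $\hat{\mathbb P}\le2\mathbb P+C/N^2$. This gives (1). ∎

## B Deferred Proofs in Section 3

We use three standard facts about a log-concave real random variable $U$ with $\mathbb EU^2=1$.

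- **(F1)** $\mathbb P(|U|\ge s)\le Ce^{-cs}$ (Lovász and Vempala, 2007).
- **(F2)** $\mathbb P(|U|\le s)\le Cs$ (Carbery and Wright, 2001).
- **(F3)** If $U$ is not constant, its density at $u$ is at least $c\min\{\mathbb P(U<u),\mathbb P(U>u)\}$ (Bobkov, 1999).

### B.1 Proof of Lemma 3

For $\zeta\in\{y,q\}$, let
$$\mathsf{Err}_\zeta(\lambda)=\sum_i\max_{\theta\in\Theta}\mathbb E\big[(\zeta-p_i)f_\theta(x)\,\mathbb P_\lambda(p=p_i\mid x,q)\big].$$
On cell $j$,
$$\mathbb P_\lambda(p=p_i\mid x,q)=\mathbb I[i=j]\Big(1-\sum_{k,g}\lambda_j(k,g)g(x)\Big)+\sum_g\lambda_j(i,g)g(x).$$
This is a combination of elements of $\mathcal G$. Its absolute coefficients, summed over $i$, total at most $3$. By Lemma 1 and $\sum_j\sqrt{\pi_j}\le\sqrt M$, uniformly in $\lambda$,
$$|\mathsf{Err}_y(\lambda)-\mathsf{Err}_q(\lambda)|\le s:=C\Big(\sqrt{M\Lambda/n}+M\Lambda/n\Big).$$

Next apply Bernstein's inequality to the $M^2|\mathcal H|$ averages $\hat{\mathbb E}[(q-p_i)\phi\,\mathbb I_j]$, whose summands have variance at most $\pi_j$. With probability $1-\delta$, the objective of step 3 is uniformly within $s$ of $\mathsf{Err}_q$. So the output $\hat\lambda$ satisfies $\mathsf{Err}_y(\hat\lambda)\le\min_\lambda\mathsf{Err}_q(\lambda)+3s$.

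By (F1), $\mathbb E|\langle\theta,x\rangle-Rf_\theta(x)|\le n^{-2}$. Also, $\max_{\theta\in\Theta}\langle\theta,B\rangle\ge\|B\|/2$ for every vector $B$. Writing $B_i^q(\lambda)=\mathbb E[(q-p_i)x\,\mathbb I[p=p_i]]$, we obtain
$$\mathsf{DSMCal}(p)\le2\min_\lambda\sum_i\|B^q_i(\lambda)\|+6Rs+4M/n^2.$$

By the minimax theorem, the minimum equals $\max_\theta\min_\lambda\sum_i\langle\theta_i,B_i^q(\lambda)\rangle$. Since $\|B_i^q\|\le1$, moving each $\theta_i$ into $\Theta$ changes this by at most $M/n^2$.

Fix tests from $\Theta$. For each $j$, let $i\ne j$ attain $V_j$. The sign of $q-p_i$ is constant on $I_j$, so on this cell $\mathbb I[(q-p_i)h_i<0]$ coincides with some $g\in\mathcal G$. Let $\lambda_j$ be the point mass on $(i,g)$. Cell $j$ then contributes
$$\mathbb E[g\,(q-p_i)h_i\,\mathbb I_j]+\mathbb E[(1-g)(q-p_j)h_j\,\mathbb I_j]\le-V_j+A_j.$$
Summing over $j$ completes the proof. ∎

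### B.2 Proof of Lemma 4

By (F2), $h$ and $g$ are nonzero almost surely. Fix $b>0$ and let $F(a)=\mathbb P(h>a,\ g\le b)$. This function is log-concave because the law of $x$ is. By (F2), $F(0)\le\omega+Cb$.

Suppose that $F(\tau)>\eta$ for some $\tau>0$, and put $s=\tau/\ell$. Log-concavity at the points $-s<0<\tau$ gives
$$F(-s)\le F(0)\big(F(0)/F(\tau)\big)^{1/\ell}\le eF(0).$$
Consequently,
$$\mathbb P(-s<h\le0)\le F(-s)+\mathbb P(h\le0,\ g>b)\le C(\omega+b).$$

On the other hand, either this slab has mass at least $t/2$, or (F3) shows that $h$ has density at least $ct$ throughout it. Hence $t\min\{s,1\}\le C(\omega+b)$. By (F1), $F(\tau)>\eta$ also implies $s\le C$. It follows that $\tau\le C\ell(\omega+b)/t$. After enlarging $C$, we have shown that
$$\mathbb P\big(h>C\ell(\omega+b)/t,\ g\le b\big)\le\eta.$$

Apply this with $b=\eta,2\eta,4\eta,\dots$, until $b$ exceeds the level $C\ell$ that bounds $g$ with probability $1-\eta$. There are $O(\ell)$ such values. Outside an event of probability $C\ell\eta$, we get $h\le C\ell(\omega+\eta+g^+)/t$. By Cauchy–Schwarz, the exceptional event contributes at most $C\sqrt{\ell\eta}$. ∎

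### B.3 Proof of Lemma 5

Let $L=\log N$, $V=\sum_jV_j$ and $r_j=(\mathbb Eh_j^2)^{1/2}\le1$. By (F1),
$$\mathbb E[|h_j|\mathbb I_j]\le r_j\,(CL\pi_j+N^{-5}).\tag{3}$$

**Negligible cells.** If $w_j<N^{-4}$ or $r_j<N^{-4}$, then $A_j\le N^{-4}$. By (1), the cells with $w_j>0$ and $t_j<1/N$ have total mass at most $C/N$. Using (3), all these cells contribute at most $CL/N^2$ to $\sum_jA_j$.

**Classes.** Group the remaining cells by the dyadic ranges $w_j\in[w,2w)$, $r_j\in[r,2r)$ and $t_j\in[t,2t)$, and by which tail attains $t_j$. There are $O(L^3)$ classes.

Fix a class and number its members $1,\dots,m$ from left to right. Below, $a$ indexes members of the class and $j$ indexes all cells. We have
$$p_{a+1}-p_a\ge w,\qquad\pi_a\le Ct/N,\qquad\mathbb P(p_1\le q<p_m)\le Ct.$$
The last inequality holds because all members lie in one tail of mass $O(t)$. Write $\bar h_a=h_a/r_a$.

**Violations control sign errors.** For $1<a<m$, define
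$$v_a=\mathbb E\big[\bar h_a^+\,\mathbb I[q<p_{a-1}]+\bar h_a^-\,\mathbb I[q\ge p_{a+1}]\big],$$
$$\xi_a=\mathbb P(\bar h_a>0,\ q<p_{a-1})+\mathbb P(\bar h_a\le0,\ q\ge p_{a+1}).$$

Fix any cell $j$, and list in increasing order the members $a$ for which $I_j$ lies below $p_{a-1}$. For the $l$-th of them, $p_a-q\ge lw$ on $I_j$. Therefore $\mathbb E[\bar h_a^+\mathbb I_j]\le V_j/(lwr)$. The other side is symmetric. Summing over $l$ and $j$ gives $\sum_av_a\le CLV/(wr)$.

By Markov's inequality and (F2), $\xi_a\le\inf_{s>0}(v_a/s+Cs)\le C\sqrt{v_a}$. Since $wm\le CL$ and $r\le1$, Cauchy–Schwarz yields
$$wr\sum_a\xi_a\le C\sqrt{wr\,mLV}\le CL\sqrt V.\tag{4}$$

**Comparing nearby tests.** Let $k=\lceil C_1L/t\rceil$, where $C_1$ is a large constant. At most $2k+2$ members lie outside the range $k+2\le a\le m-k-1$. By (3), they contribute at most $CL^2/N^2$ in total.

For $a$ inside this range, put
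$$\omega_a=\mathbb P(p_{a-k-1}\le q<p_{a+k+1})+\xi_{a-k}+\xi_a+\xi_{a+k}.$$
Then $\mathbb P(\bar h_a\bar h_{a\pm k}<0)\le\omega_a$, and each sign of $\bar h_a$ has probability at least $t-\omega_a$. On cell $a$, the anchor is at distance at least $(k-1)w$ from $p_{a\pm k}$. Hence
$$\mathbb E[\bar h_{a+k}^+\mathbb I_a]\le\frac{V_a}{(k-1)wr},\qquad\mathbb E[\bar h_{a-k}^-\mathbb I_a]\le\frac{V_a}{(k-1)wr}.$$

If $\omega_a\le t/2$, apply Lemma 4 with $\eta=N^{-10}$ to the pairs $(\bar h_a,\bar h_{a+k})$ and $(-\bar h_a,-\bar h_{a-k})$. This gives
$$\mathbb E[|\bar h_a|\mathbb I_a]\le\frac{CL}t\Big(\omega_a\pi_a+\frac{V_a}{kwr}\Big)+CN^{-4}.$$
If $\omega_a>t/2$, the same bound follows from (3). Multiply by $w_ar_a\le4wr$ and use $\pi_a\le Ct/N$. For $C_1$ large enough,
$$A_a\le\frac{CL}N\,wr\,\omega_a+\frac{V_a}2+CN^{-4}.$$

**Summing.** Each value of $q$ lies in at most $2k+2$ of the intervals that define the $\omega_a$. So
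$$\sum_a\omega_a\le Ckt+3\sum_a\xi_a\le CL+3\sum_a\xi_a.$$
By (4) and $w\le1/N$, the class contributes at most $\frac12\sum_aV_a+CL^2(N^{-2}+\sqrt V/N)$. The classes are disjoint, so
$$\sum_jA_j\le\frac V2+CL^5\Big(\frac1{N^2}+\frac{\sqrt V}N\Big)\le V+\frac{CL^{10}}{N^2},$$
where the last step is the AM–GM inequality. ∎

## C Deferred Proofs in Section 4

### C.1 Proof of Lemma 6

View $b_t=(b_{t,i})_i$ as a vector in $\mathbb R^{Md}$. Then $\|b_t\|\le1$ and $|\langle\theta^t,b_t\rangle|\le1$. The regret bound for projected gradient ascent gives
$$\sum_i\Big\|\sum_tb_{t,i}\Big\|\le\sum_t\langle\theta^t,b_t\rangle+\sqrt{Mn}.$$

The bias vector of the output at the value $p_i$ is $\frac1n\sum_t\mathbb E_tb_{t,i}$. By Azuma's inequality and its Hilbert-space version (Pinelis, 1994), with probability $1-\delta$ both $\|\sum_t(b_t-\mathbb E_tb_t)\|$ and $\sum_t\langle\theta^t,b_t-\mathbb E_tb_t\rangle$ are at most $C\sqrt{n\Lambda}$. With Cauchy–Schwarz over $i$,
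$$\mathsf{DSMCal}(p)\le\frac1n\sum_t\langle\theta^t,\mathbb E_tb_t\rangle+C\sqrt{M\Lambda/n}.$$

By (2),
$$\langle\theta^t,\mathbb E_tb_t\rangle\le\mathbb E[\mathsf{val}_{\theta^t}]+\sum_j\|\mathbb E[(y-q)x\,\mathbb I_j]\|.$$
By Lemma 1 and $\|x\|\le1$, the $j$-th norm is at most $C(\sqrt{\pi_j\Lambda/n}+\sqrt d\,\Lambda/n)$. Summing over $j$ completes the proof. ∎

### C.2 Proof of Lemma 7

We use two classical inequalities. Hilbert's inequality states that, for vectors in a Euclidean space,
$$\Big|\sum_{a\ne b}\frac{\langle\alpha_a,\beta_b\rangle}{b-a}\Big|\le\pi\Big(\sum_a\|\alpha_a\|^2\Big)^{1/2}\Big(\sum_b\|\beta_b\|^2\Big)^{1/2}.$$
The inequality of Powers and Størmer (1970) states that $\|\sqrt\sigma-\sqrt\rho\|_F^2\le\|\sigma-\rho\|_{\mathrm{tr}}$ for positive semidefinite $\sigma,\rho$. We write $\mathsf{aff}(\sigma,\rho)=\mathrm{tr}(\sqrt\sigma\sqrt\rho)$.

**Claim.** There is an integer $Q\le\exp(C\sqrt d\log d)$ with the following property. Let $(\theta_j,x_j)_{j\in S}$ be pairs in the unit ball with $|S|\ge Q$ and $\mathrm{sgn}(j-i)\langle\theta_i,x_j\rangle\ge-c_0/\sqrt d$ for $i\neq j$. Then there is a symmetric invertible $G$ such that at least $|S|/(4Q)$ indices satisfy $\|Gx_j\|\le\frac12$ and $\|G^{-1}\theta_j\|\le\frac12$.

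The claim implies the lemma. Keep the selected indices and replace their pairs by $(2G^{-1}\theta_j,2Gx_j)$. These lie in the unit ball, and all inner products are multiplied by $4$. After $k$ repetitions the diagonal condition forces $4^k\gamma\le1$, so the hypothesis on off-diagonal entries still holds. The process therefore stops, with fewer than $Q$ indices, at some $k\le\log_4(1/\gamma)$. Thus $m\le Q(4Q)^k\le(2/\gamma)^{C\sqrt d\log d}$.

We prove the claim in three steps. Put $\eta=2^{-10}$, $B=\lceil e^{C\sqrt d}\rceil$, $D=\lceil320(1+\log d)/\eta^2\rceil$ and $Q=B^D$. Discard at most half of $S$ so that $Q$ divides its size. Split it recursively, $D$ times, into $B$ equal consecutive blocks. For a block, let $\rho$ and $\sigma$ be the averages of $x_jx_j^\top$ and $\theta_j\theta_j^\top$ over it. Both have trace at most $1$.

**Step 1: finding a stable block.** The entropy $H(\rho)=-\mathrm{tr}(\rho\log\rho)$ lies in $[0,1+\log d]$. If a block has matrix $\rho$ and its children have matrices $\rho_1,\dots,\rho_B$, then
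$$H(\rho)-\operatorname*{avg}_aH(\rho_a)=\operatorname*{avg}_a\mathrm{tr}\big(\rho_a\log\rho_a-\rho_a\log\rho-\rho_a+\rho\big)\ge\operatorname*{avg}_a\|\sqrt{\rho_a}-\sqrt\rho\|_F^2.$$
For the inequality, apply $s\log(s/r)-s+r\ge(\sqrt s-\sqrt r)^2$ to each pair of eigenvalues, and weight by the squared inner product of the eigenvectors.

The same holds for $\sigma$, and the entropy losses telescope over the $D$ levels. So some non-leaf block satisfies
$$\operatorname*{avg}_a\Big(\|\sqrt{\rho_a}-\sqrt\rho\|_F^2+\|\sqrt{\sigma_a}-\sqrt\sigma\|_F^2\Big)\le\frac{\eta^2}{160}.$$
Fix this block. Call a child *good* if both of its Frobenius distances are at most $\eta/4$. At least $0.9B$ children are good.

**Step 2: the stable block has $\mathsf{aff}(\sigma,\rho)<\eta$.** Suppose otherwise. Then $\mathsf{aff}(\sigma_a,\rho_b)\ge\eta/2$ whenever $a$ and $b$ are good.

For distinct children $a,b$, draw $\theta$ uniformly from child $a$ and, independently, $x$ uniformly from child $b$. Using pseudo-inverses, put
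$$\tilde\theta=\sigma_a^{-1/4}\theta,\qquad\tilde x=\rho_b^{-1/4}x,\qquad Z=\langle\theta,x\rangle,\qquad W=\langle\tilde\theta,\tilde x\rangle.$$
Then $\mathbb E[Z(1+W^2)]=\langle\alpha_a,\beta_b\rangle$, where
$$\alpha_a=\big(\mathbb E\theta,\ \mathbb E[\theta\otimes\tilde\theta\otimes\tilde\theta]\big),\qquad\beta_b=\big(\mathbb Ex,\ \mathbb E[x\otimes\tilde x\otimes\tilde x]\big).$$

These vectors have squared norm at most $2$. To see this, let $x^{(k)}$ be the coordinates of $x$ in an eigenbasis of the range of $\rho_b$, with eigenvalues $r_k>0$. Then
$$\|\mathbb E[x\otimes\tilde x\otimes\tilde x]\|^2=\sum_{i,k,l}\frac{\mathbb E[x^{(i)}x^{(k)}x^{(l)}]^2}{\sqrt{r_kr_l}}\le\sum_{i,k,l}\frac{\mathbb E[x^{(i)}x^{(k)}x^{(l)}]^2}{r_l}\le\sum_{i,k}\mathbb E\big[(x^{(i)}x^{(k)})^2\big]\le1.$$
The first inequality is AM–GM with symmetry in $k,l$. The second is Bessel's inequality for the orthonormal random variables $x^{(l)}/\sqrt{r_l}$. The same computation applies to $\alpha_a$.

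The sign hypothesis gives $\mathrm{sgn}(b-a)Z\ge|Z|-2c_0/\sqrt d$. We also have
$$|Z|(1+W^2)\ge2ZW,\qquad\mathbb E[ZW]=\mathrm{tr}(\sigma_a^{3/4}\rho_b^{3/4}),\qquad\mathbb EW^2=\mathsf{aff}(\sigma_a,\rho_b)\le1.$$
Therefore
$$\mathrm{sgn}(b-a)\langle\alpha_a,\beta_b\rangle\ge2\,\mathrm{tr}(\sigma_a^{3/4}\rho_b^{3/4})-\frac{4c_0}{\sqrt d}\ge\frac{2\,\mathsf{aff}(\sigma_a,\rho_b)^{3/2}-4c_0}{\sqrt d}.$$
The last step is Hölder's inequality over pairs of eigenvalues, weighted by squared inner products of eigenvectors. These weights sum to $d$.

For each $l\le B/2$, at least $0.3B$ pairs $(a,a+l)$ consist of two good children. Divide the last display by $|b-a|$, sum over $a\neq b$, and apply Hilbert's inequality:
$$\frac B{\sqrt d}\Big(0.6\,(\eta/2)^{3/2}\log(B/2)-8c_0(1+\log B)\Big)\le2\pi B.$$
This is false if $c_0$ is small and the constant in the definition of $B$ is large.

**Step 3: changing the basis.** Let $\Pi$ project onto the positive eigenspace of $\sigma-\rho$. By the Powers–Størmer inequality,
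$$\mathrm{tr}(\Pi\rho)+\mathrm{tr}((I-\Pi)\sigma)=\tfrac12\big(\mathrm{tr}\,\rho+\mathrm{tr}\,\sigma-\|\sigma-\rho\|_{\mathrm{tr}}\big)\le\mathsf{aff}(\sigma,\rho)<\eta.$$
Take $G=\eta^{-1/4}\Pi+\eta^{1/4}(I-\Pi)$. Over the block, the average of $\|Gx_j\|^2+\|G^{-1}\theta_j\|^2$ is at most $4\sqrt\eta=1/8$. By Markov's inequality, this quantity is at most $1/4$ for at least half of the block. The block has at least $|S|/(2Q)$ indices, which proves the claim. ∎

### C.3 Proof of Lemma 8

By the minimax theorem, for $q\in I_j$,
$$\mathsf{val}_\theta(x,q)=\max_{u\in[0,1]}\min_i\big[(u-p_i)h_i(x)-(1-\gamma)(u-q)h_j(x)\big].$$
Let $u$ be a maximizer and put $Y=(u-q)h_j(x)$. Choosing $i=j$, and then choosing the $p_i$ nearest to $u$, gives
$$\mathsf{val}_\theta\le\gamma Y+w_j|h_j(x)|,\qquad\mathsf{val}_\theta\le\tfrac1N-(1-\gamma)Y.\tag{5}$$
Averaging these with weights $1-\gamma$ and $\gamma$ yields
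$$\mathsf{val}_\theta\le\tfrac\gamma N+w_j|h_j(x)|\le\tfrac2N.\tag{6}$$

Call cell $j$ *bad* if $\mathsf{val}_\theta(x_j,q)>2\gamma/N$ for some $\|x_j\|\le1$ and some $q\in I_j$. For such a witness, (6) gives $w_j>\gamma/N$ and $|h_j(x_j)|>\gamma$. Since the value is positive, (5) gives $|Y|\le1/(\gamma N)$. It follows that
$$|u-p_j|\le\frac2{\gamma^2N},\qquad(u-p_i)h_i(x_j)\ge-\frac1{\gamma N}\quad\text{for all }i.$$

Let $\beta=c_0\gamma/\sqrt d$ and $K=\lceil4/(\gamma^3\beta)\rceil$. Select every $K$-th bad cell, starting with the first. Distinct selected cells satisfy $|p_i-p_j|\ge K\gamma/N\ge4/(\gamma^2\beta N)$. Hence, for the witness of cell $j$, the difference $u-p_i$ has the sign of $j-i$ and magnitude at least $2/(\gamma^2\beta N)$. Therefore $\mathrm{sgn}(j-i)h_i(x_j)\ge-\beta$.

Lemma 7 now applies to the selected cells. So the number of bad cells is at most $K(2/\gamma)^{C\sqrt d\log d}\le(2/\gamma)^E$, where $E=C'\sqrt d\log d$. By (1), each bad cell has mass at most $C/N$.

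Put $\kappa=1/(1+E)$. If $\gamma=2N^{-\kappa}$, there are at most $N^{1-\kappa}$ bad cells, and (6) gives
$$\mathbb E[\mathsf{val}_\theta]\le\frac{2\gamma}N+\frac2N\cdot\frac CN\cdot N^{1-\kappa}\le CN^{-1-\kappa}.$$
Otherwise $N^{-\kappa}>1/4$, and (6) alone suffices. ∎

## D Deferred Proofs in Section 5

Both parts use the following standard reduction. Consider distributions indexed by $\sigma\in\{\pm1\}^D$ with a common law of $x$. Suppose their conditional means satisfy $|u_\sigma-u_0|\le\alpha$ for a fixed $u_0$ with values in $[\frac14,\frac34]$. Call a predictor *good for $\sigma$* if its error under that distribution is at most $\varepsilon$. Write $\mathsf{Ham}$ for relative Hamming distance.

Suppose no predictor is good for both $\sigma$ and $\sigma'$ when $\mathsf{Ham}(\sigma,\sigma')\ge\frac14$. By the Gilbert–Varshamov bound, there is a code of size at least $e^{D/8}$ with this minimum distance. A successful learner identifies the codeword. Each sample has Kullback–Leibler divergence at most $16\alpha^2/3$ from the law given by $u_0$. For $D\ge C$, Fano's inequality gives
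$$n\ge cD/\alpha^2.\tag{7}$$
The statements for swap omniprediction then follow from Proposition 1.

### D.1 Proof of Theorem 3(a)

**The instance.** Let $k=d-2$ and $x=(\frac12,s,z)$, with $(s,z)$ uniform on $[-\frac14,\frac14]\times[-\frac12,\frac12]^k$. This satisfies (LC), and also (B) when $d=3$. Put $u_0=\frac12+s$.

Split $[\frac14,\frac34]$ into $N$ equal intervals. Let $j(v)$ be the index of the interval nearest to $v$, and let $J=j(u_0)$. For $\sigma=(\sigma_1,\dots,\sigma_N)$ with $\sigma_j\in\{\pm1\}^k$, define
$$u_\sigma=u_0+\alpha\,\mathrm{sgn}\langle\sigma_J,z\rangle,\qquad\alpha=100\varepsilon.$$

**A good predictor nearly identifies $J$.** The function $u_0-v=\langle(1-2v,1,0),x\rangle$ is linear, with coefficient norm at most $\sqrt2$. So a good predictor has $\mathbb E[(u_\sigma-p)(u_0-p)]\le\sqrt2\,\varepsilon$. For small $\varepsilon$, this implies
$$\mathbb E(u_0-p)^2\le2\sqrt2\,\varepsilon+\alpha^2\le4\varepsilon.$$

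Put $\zeta=16N^2\varepsilon$ and assume $\zeta\le1$. Measure distances in units of one interval. Then $|u_0-p|$ has second moment at most $\zeta$, and $u_0$ lies within $\zeta^{1/3}$ of an endpoint with probability at most $2\zeta^{1/3}$. By Chebyshev's inequality,
$$\mathbb P(|j(p)-J|\ge l)\le4\zeta^{1/3}/l^2\qquad\text{for all integers }l\ge1.$$

**A good predictor nearly identifies $\sigma$.** Suppose $p$ is good for both $\sigma$ and $\sigma'$. Put
$$\tau_j=\frac{\sigma_j-\sigma'_j}{2\sqrt k},\qquad\chi=\mathrm{sgn}\langle\sigma_J,z\rangle-\mathrm{sgn}\langle\sigma'_J,z\rangle.$$
Test each value $v$ with $\langle\tau_{j(v)},z\rangle$ under both distributions and subtract. This gives $\alpha\,\mathbb E[\chi\langle\tau_{j(p)},z\rangle]\le2\varepsilon$.

By symmetry, $\mathbb E[z\,\mathrm{sgn}\langle\sigma_j,z\rangle]=\mu\sigma_j/\sqrt k$, where $\mu=\mathbb E|\sum_iz_i|/\sqrt k$. Comparing second and fourth moments gives $\mu\ge1/6$. Hence $\mathbb E[\chi\langle\tau_J,z\rangle]\ge\mathsf{Ham}(\sigma,\sigma')/3$.

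The index $J$ is independent of $z$, and $\mathbb E\langle\tau_j,z\rangle^4\le1$ for each $j$. By Hölder's inequality, the two expectations above differ by at most
$$4\sum_{l\ne0}\mathbb P(j(p)-J=l)^{3/4}\le C\zeta^{1/4}.$$
Thus $\mathsf{Ham}(\sigma,\sigma')\le0.06+C\zeta^{1/4}$. This is below $1/4$ for $N=\lfloor c/\sqrt\varepsilon\rfloor$ with $c$ small. Applying (7) with $D=Nk$ gives $n=\Omega(d\varepsilon^{-5/2})$. ∎

### D.2 Proof of Theorem 3(b)

**One scale.** For $i,j\in\{0,1\}^k$ in lexicographic order,
$$\mathrm{sgn}(j-i)=\sum_l\mathbb I[i_{<l}=j_{<l}]\,(j_l-i_l).$$
This is an inner product of vectors with squared norm at most $2k$. By the Johnson–Lindenstrauss lemma, there are vectors $a(i),b(j)\in\mathbb R^r$, with $r\le Ck^3$, such that
$$|\langle a(i),b(j)\rangle-\mathrm{sgn}(j-i)|\le0.1\qquad\text{for all }i,j.$$
Take $k=\lfloor cd^{1/3}\rfloor$, so that $r+2\le d$.

**Many scales in the same dimension.** We superpose geometrically shrinking copies, in the spirit of Assouad (1983). Let $\lambda=1/10$. Now let $i,j$ be strings of length $R$ over the alphabet $\{0,1\}^k$, identified in lexicographic order with $1,\dots,m$, where $m=2^{kR}$. Define
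$$H(i,j)=\sum_{l\le l'}\lambda^{l+l'}\langle a(i_l)-a(j_l),\,b(j_{l'})\rangle+\sum_{l>l'}\lambda^{l+l'}\langle a(i_l),\,b(j_{l'})-b(i_{l'})\rangle.$$

Clearly $H(i,i)=0$. Suppose $i$ and $j$ first differ at position $s$. All terms with $\min(l,l')<s$ vanish. The term $l=l'=s$ has the sign of $j-i$ and magnitude at least $0.8\lambda^{2s}$. The remaining terms total at most $2.2((1-\lambda)^{-2}-1)\lambda^{2s}<0.55\lambda^{2s}$. Hence
$$\mathrm{sgn}(j-i)H(i,j)\ge\tfrac14\,100^{-R}\ge\tfrac14\,m^{-7/k}.$$

Expanding the definition, $H(i,j)$ equals $\langle\sum_l\lambda^la(i_l),\sum_l\lambda^lb(j_l)\rangle$ plus a function of $i$ plus a function of $j$. All these vectors and functions are bounded independently of $R$. After rescaling, we obtain contexts $x_1,\dots,x_m\in\mathbb R^d$ satisfying (B) and vectors $\theta_1,\dots,\theta_m$ in the unit ball with
$$\langle\theta_i,x_i\rangle=0,\qquad\mathrm{sgn}(j-i)\langle\theta_i,x_j\rangle\ge\gamma:=c_d\,m^{-7/k}\quad(i\ne j).$$

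**The instance.** Choose the largest $R$ for which $256m\varepsilon\le\gamma$. Let $x=x_J$ with $J$ uniform on $[m]$, and put
$$u_0(x_j)=\tfrac14+\tfrac j{2m},\qquad u_\sigma(x_j)=u_0(x_j)+\alpha\sigma_j,\qquad\alpha=32\varepsilon\le\tfrac1{8m}.$$

Let $j(v)$ minimize $|u_0(x_j)-v|$. For $j\ne j(v)$, the residual $u_\sigma(x_j)-v$ has the sign of $j-j(v)$ and magnitude at least $1/(8m)$. Testing each value $v$ with $\theta_{j(v)}$ shows that a good predictor satisfies
$$\mathbb P(j(p)\ne J)\le8m\varepsilon/\gamma\le1/32.$$

If $p$ is good for both $\sigma$ and $\sigma'$, test each $v$ with $\frac12(\sigma_{j(v)}-\sigma'_{j(v)})e_1$ under both distributions and subtract. This gives $\alpha\,(\mathsf{Ham}(\sigma,\sigma')-\frac1{16})\le2\varepsilon$, so $\mathsf{Ham}(\sigma,\sigma')\le1/8$.

By (7), $n\ge cm/\varepsilon^2$. By maximality of $R$, we have $m\ge c'_d\,\varepsilon^{-1/(1+7/k)}\ge c'_d\,\varepsilon^{-1+7/k}$. Since $k=\Theta(d^{1/3})$, this completes the proof. ∎
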